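# The Exact Sample Size for Building Generalized Linear Models with Ultrahigh Dimensional Features: Optimality of a Sequentially Conditional Approach

Claude

*Autonomous unpublished manuscript*

SUMMARY: Marginal screening, conditional screening and forward selection all score $p$ candidates against a working residual, and most of them repeat this step. We determine, with the exact constant, how many observations such methods need in a generalized linear model with Gaussian covariates and $s$ randomly placed effects. For each effect size $x$ there is an explicit threshold $\delta^*(x)$ for the ratio $n/(2s\log p)$. Above it, a sequential conditioning algorithm with a smoothed offset likelihood and an extended BIC threshold selects every effect of size at least $x$ and no noise variable. Below it, every procedure that uses $o(n)$ adaptive products with the design matrix or its transpose misses almost all effects of size at most $x$, even with unlimited computation. This lower bound is unconditional, and it can fail once $n$ products are allowed. The results identify the best extended BIC parameter and show when conditioning improves on marginal screening.

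KEY WORDS: extended Bayesian information criterion; phase transition; query complexity; sequential conditioning; sure screening.

## 1. Introduction

Genomic studies often have too many candidate predictors for a joint fit, so the predictors are screened. Marginal screening (Fan and Lv, 2008; Fan and Song, 2010) scores each candidate once. Conditional and iterative methods (Wang, 2009; Xu and Chen, 2014; Barut et al., 2016) score candidates after adjusting for others. Zheng, Hong and Li (2020) summarize the selected covariates by an offset, recruit the best candidate given that offset, and stop by the extended Bayesian information criterion (EBIC) of Chen and Chen (2008). Their guarantees require $s\log p=o(n^{1/3})$, where $s$ is the true model size. In their logistic simulations with 15 active covariates, performance drops sharply between $n=400$ and $n=200$, and they ask which EBIC parameter best balances false positives and negatives. This raises a more basic question. How many observations does conditioning need, and could any other way of iterating manage with fewer?

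Earlier work gives partial answers of three kinds. First, greedy selection attains optimal orders of error (Zhang, 2011; Kozbur, 2017). Sharp constants are known for particular methods in linear models, such as the Lasso (Wainwright, 2009) and orthogonal matching pursuit (Fletcher and Rangan, 2012), and Su (2018) locates the first false selection. These results do not constrain other methods.

Second, message passing and successive decoding have explicit thresholds under independent Gaussian designs (Rangan, 2011; Joseph and Barron, 2014; Barbier et al., 2019; Takeuchi, 2025). The smoothed score used below, and the form of our threshold, come from that literature.

Third, there are barriers for classes of algorithms. Celentano et al. (2020) and Montanari and Wu (2022) prove that message passing is optimal among first order methods with a *fixed* number of iterations when $p$ is proportional to $n$. For linear regression with binary coefficients, Gamarnik and Zadik (2022) establish an overlap gap and Bandeira et al. (2022) a sharp low-degree detection threshold.

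Our main result is a lower bound with the exact constant. It holds for general canonical families and general distributions of effect sizes, and it allows any $o(n)$ adaptive iterations with arbitrary computation between them. To our knowledge, no such bound was available even for the linear model. We also show that a variant of the algorithm of Zheng et al. attains it, with no false positives, under correlated designs.

The lower bound combines Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) with the query model that Simchowitz et al. (2018) used for principal components. The new step shows that, up to a small likelihood ratio, the whole interaction can be simulated from one Gaussian observation and $o(n)$ bits. The upper bound uses the oracle path device of Tropp and Gilbert (2007).

Section 2 describes the algorithm and its competitors, Section 3 states the theorems, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supporting Information.

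## 2. Sequentially Conditional Modeling

The rows of the $n\times p$ matrix $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ are independent $N(0,\Sigma)$ vectors. Given $\boldsymbol\theta=\mathbf X\boldsymbol\beta$, the responses $Y_i$ are independent with densities
$$\exp\{y\theta_i-b(\theta_i)+A(y)\}.\tag{1}$$
A known intercept is absorbed into $b$ and $A$. Write $\mathcal M=\{j:\beta_j\ne0\}$, $s=|\mathcal M|$ and $\gamma^2=\|\boldsymbol\beta\|^2$. We treat $\gamma$ as known.

An offset $u$ accounts for the recruited covariates only. The remaining ones act as a Gaussian random effect with some variance $v$. With $G\sim N(0,1)$, the corresponding score is
$$\phi_v(y,u)=\frac{\partial}{\partial u}\log E\exp\{y(u+\sqrt vG)-b(u+\sqrt vG)\}.$$
At $v=0$ this is the usual residual $y-b'(u)$.

Put $\bar\mu=Eb'(\gamma G)$ and $c_b=Eb''(\gamma G)$. For a set $S$, let $P_S$ project onto the columns in $S$, and let $P_S^\perp=I-P_S$. Let $[\cdot]_\omega$ denote clipping to $[-\omega,\omega]$. Define
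$$\widehat{\mathbf U}_S=\mathbf X_S\widehat{\boldsymbol\beta}_S=P_S(\mathbf Y-\bar\mu\mathbf 1)/c_b,\qquad \hat v_S=(\gamma^2-\|\widehat{\mathbf U}_S\|^2/n)_+,$$
$$\mathbf r_S=P_S^\perp\big[\phi_{\hat v_S}(\mathbf Y,\widehat{\mathbf U}_S)\big]_\omega,\qquad z_j(S)=\mathbf x_j^{\rm T}\mathbf r_S/\|\mathbf r_S\|.$$
Functions act coordinatewise and $0/0=0$. The rescaled least squares offset follows Brillinger (1982).

**A smoothed sequential conditioning (SSC) algorithm**

1. **(Initialization)** Set $S=\emptyset$ and $t_n^2=\log n+2\eta_n\log p$.
2. **(Repeat)** Find the $j\notin S$ that maximizes $|z_j(S)|$, breaking ties by index. If $|z_j(S)|>t_n$, add $j$ to $S$.
3. **(Stop)** Otherwise, or after $n/\sqrt{\log p}$ steps, return $\widehat{\mathcal M}=S$ and $\widehat{\boldsymbol\beta}=\widehat{\boldsymbol\beta}_S$, extended by zeros.

The threshold $t_n^2$ is the EBIC penalty for one covariate. For binary responses, clipping at $\omega\ge1$ has no effect. For Gaussian responses without clipping, SSC follows the path of orthogonal matching pursuit.

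We compare SSC with the following class.

**Definition.** A *procedure with budget $T$* knows $\mathbf Y$ and the joint distribution of $(\boldsymbol\beta,\mathbf X,\mathbf Y)$. It accesses $\mathbf X$ through at most $T$ exact products $\mathbf X^{\rm T}\mathbf r$ or $\mathbf X\mathbf q$, with the vectors chosen adaptively. It may randomize, compute without limit, and receive $T$ bits of advice from an oracle that knows $(\boldsymbol\beta,\mathbf X,\mathbf Y)$. It returns a set $\widehat{\mathcal M}$ of size at most $T$ and an arbitrary vector $\widehat{\boldsymbol\beta}$.

One product scores all $p$ candidates, and one product retrieves a column. Thus SSC has budget $o(n)$. So do the following methods when run for $o(n)$ iterations:

- correlation screening and its iterated versions;
- score-based forward selection with any offset (e.g., Mehler et al., 2026);
- iterative hard thresholding and approximate message passing;
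- proximal gradient methods for the Lasso, SCAD or MCP.

Any of them may be followed by best subset selection on $n/\log n$ retained columns.

## 3. Theoretical Properties

Let $L=\log(p/s)$. We use the following conditions, in which all constants are fixed.

(A) $s\to\infty$, $\log n=o(\log p)$, and $n/(2sL)\to\delta\in(0,\infty)$.

(B) $\boldsymbol\beta$ is a uniformly random permutation of $(B_1,\dots,B_s,0,\dots,0)/\sqrt s$, independent of $\mathbf X$. The $B_j$ are deterministic and may depend on $n$, with $0<|B_j|\le\bar B$ and $s^{-1}\sum B_j^2=\gamma^2$. The empirical distribution of the $|B_j|$ converges weakly to a law $\nu$ on $(0,\bar B]$.

(C) $b$ is twice continuously differentiable on $\mathbb R$, and $0<b''(t)\le Ce^{C|t|}$.

(D) $\Sigma_{jj}=1$, $\lambda_{\max}(\Sigma)\le\lambda$, and $\max_{i\ne j}|\Sigma_{ij}|\le\bar\rho<1$.

Condition (A) includes $\log p=n^a$ for every $0<a<1$. It implies $L\sim\log p$ and $s=o(n)$. Condition (B) fixes the total signal and allows any signs. Condition (C) covers linear, logistic and Poisson regression. Condition (D) covers, for example, autoregressive correlation.

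For $0\le v\le\gamma^2$, consider the *scalar model* in which $U\sim N(0,\gamma^2-v)$ and $W\sim N(0,1)$ are independent, and $Y$ follows (1) with $\theta=U+\sqrt vW$. Define
$$J(v)=E\,\phi_v(Y,U)^2,\qquad v(x)=\int_{(0,x]}t^2\,\nu(dt),\qquad \boxed{\ \delta^*(x)=\sup_{y\ge x}\frac1{y^2J\{v(y)\}}.\ }$$
Here $J(v)$ is the Fisher information about the offset when signal of variance $v$ is unexplained. The quantity $v(y)$ is the variance left after all effects larger than $y$ have been found. The supremum picks out the hardest stage on the way down to size $x$.

**THEOREM 3.1.** *Assume (A)–(D), and let $x>0$ satisfy $\delta<\delta^*(x)$. Every procedure with budget $T=o(n)$ satisfies*
$$\#\{j\in\widehat{\mathcal M}\cap\mathcal M:\sqrt s|\beta_j|\le x\}=o_p(s),\qquad(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\rm T}\Sigma(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\ge v(x)-o_p(1).$$
*If $\Sigma=I$, the requirement $\log n=o(\log p)$ can be replaced by $s=o(p)$.*

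Since $n$ products reveal $\mathbf X$, finding a fixed fraction of these effects requires the same order of products as reading the whole matrix. The next theorem shows that the constant is exact.

**THEOREM 3.2.** *Assume (A)–(D). Let $\eta_n\ge1+\log n/(2\log p)$ and $\eta_n\to\eta<\infty$. If $\delta>\eta\,\delta^*(x)$, then for every sufficiently large fixed $\omega$, SSC satisfies*
$$P\big(\{j:\sqrt s|\beta_j|\ge x\}\subset\widehat{\mathcal M}\subset\mathcal M\big)\to1 .$$
*In particular, $P(\widehat{\mathcal M}=\mathcal M)\to1$ if all $|B_j|\ge x$.*

**COROLLARY 3.1.** *Assume (A)–(D) and $\nu\{x:\delta^*(x)=\delta\}=0$, which excludes at most countably many $\delta$. Take $\eta_n=1+\log n/(2\log p)$ and let $\omega\to\infty$ slowly enough. Then SSC has no false positives with probability tending to one, and*
$$\frac{|\widehat{\mathcal M}\cap\mathcal M|}{s}\to_p\nu\{x:\delta^*(x)<\delta\},\qquad(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^{\rm T}\Sigma(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\to_p\int_{\{\delta^*(x)>\delta\}}x^2\,\nu(dx).$$
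*No procedure with budget $o(n)$ improves either limit.*

This settles the choice of the EBIC parameter for SSC in this regime. To first order, there is no trade-off between the two kinds of error. Admitting $o(n)$ false positives, even many more than $s$, cannot raise the true positive rate above what the stated $\eta_n$ achieves with none.

## 4. Examples

The examples are analytical, and all take $\Sigma=I$.

*Example 1: equal effects.* If $|B_j|=\gamma$ for all $j$, then
$$\delta^*(\gamma)=1/\operatorname{var}\{E(\theta/\gamma\mid Y)\}.$$
Above this value, with $\eta_n$ as in Corollary 3.1, the first scores $z_j(\emptyset)$ already separate $\mathcal M$ from its complement (Section S3). Hence no procedure with budget $o(n)$ has a lower threshold than marginal screening of a transformed response.

*Example 2: unequal effects.* In the linear model, $J(v)=1/(1+v)$. Let half of the $|B_j|$ equal 1 and half equal 10. Marginal scores of the small effects reach the EBIC threshold only at $\delta=1+\gamma^2=51.5$, whereas $\delta^*(1)=1.5$. Conditioning divides the required sample size by about 34, and no further gain is possible within the class.

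*Example 3: the budget cannot be raised to $n$.*

**PROPOSITION 4.1.** *Assume (A) and (B) in the linear model with $B_j=\gamma$. Least squares over all possible values of $\boldsymbol\beta$ recovers $\mathcal M$ with probability tending to one if $\delta>1/\log(1+\gamma^2/2)$.*

Here $\delta^*(\gamma)=1+\gamma^{-2}$, which is larger when $\gamma^2\ge4$. Between the two values, the number of products needed to select the model has exact order $n$.

*Example 4: smoothing matters.*

**PROPOSITION 4.2.** *Assume (A), (B) and $\log p=o(\sqrt n)$, with $b(t)=e^t$ and $|B_j|=\gamma$. If*
$$\delta<(e^{\gamma^2}-1+e^{-\gamma^2/2})/\gamma^2,$$
*then, with probability tending to one, the first covariate recruited by the algorithm of Zheng et al. (2020) is inactive. In contrast, $\limsup_{\gamma\to\infty}\delta^*(\gamma)\le\pi/2$.*

For exact selection with Poisson responses, the unsmoothed likelihood therefore costs a factor exponential in $\gamma^2$.

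## 5. Concluding Remarks

One forward path, with a smoothed offset likelihood and an EBIC threshold, is asymptotically as effective as any method that makes $o(n)$ products with the design.

The results have limits. The covariates are Gaussian, and SSC uses $\gamma$ and the intercept. Randomly placed active covariates are nearly uncorrelated with each other, so the gain from conditioning measured here comes from removing unexplained signal. Clustered effects that cancel marginally would need a different threshold. Finally, Theorem 3.1 concerns matrix–vector products. It is not a bound for all polynomial-time algorithms, and it covers the score form of the offset statistic rather than its exact likelihood form.

## Supporting Information

We drop boldface for vectors and write $e=Y-b'(\theta)$. For a subspace $\mathcal V$, $P_{\mathcal V}$ is the orthogonal projection onto it.

### S1. Preliminaries

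**LEMMA S1.** *The function $\phi_v(y,u)$ is jointly continuous. In the scalar model,*
$$\phi_v(Y,U)=E(e\mid Y,U),\qquad E(W\mid Y,U)=\sqrt v\,\phi_v(Y,U).$$
*The functions $J$ and $\delta^*$ are positive, continuous and nonincreasing.*

*Proof.* Condition (C) justifies dominated convergence and differentiation under the integral, which give continuity and the first identity. Integration by parts in $W$ gives the second. Since $E(Y\phi_v)=E(Ye)=c_b>0$, we have $J>0$.

For $v'<v$, realize the two scalar models as a Markov chain $U\to U'\to\theta\to Y$. Then $E(e\mid Y,U)$ is a conditional expectation of $E(e\mid Y,U')$, so $J(v)\le J(v')$.

For continuity of $J$, keep $(\theta,Y)$ fixed and take $U=(1-v/\gamma^2)\theta+\{v(1-v/\gamma^2)\}^{1/2}G$ with $G$ independent. The variables $\phi_v(Y,U)^2$ are continuous in $v$. They are uniformly integrable because $Ee^2<\infty$.

Finally, $1/J\{v(y)\}$ is nondecreasing and right-continuous in $y$. Hence $\delta^*$ is right-continuous, and $\delta^*(x)\le\delta^*(x')\le(x/x')^2\delta^*(x)$ for $x'<x$. ∎

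We use two standard facts.

**(F1)** A density on $\mathbb R$ proportional to $\exp\{-t^2/2-f(t)\}$ with $f$ convex has variance at most 1 (Brascamp and Lieb, 1976). The same holds for its exponential tilts, so the centered variable is 1-sub-Gaussian.

**(F2)** If $g$ has independent centered $\sigma$-sub-Gaussian coordinates and $\mathcal V$ is a fixed subspace of dimension at most $K$, then
$$P(\|P_{\mathcal V}g\|>t)\le5^K\exp\{-t^2/(8\sigma^2)\}.$$
This follows by taking a $1/2$-net of the unit sphere of $\mathcal V$.

Let $\mathcal T$ be the event that every $j\in\{1,\dots,p\}$ has at most one $i\in\mathcal M$ with $|\Sigma_{ij}|>n^{-3}$. Each row of $\Sigma$ has at most $\lambda n^6$ entries that large, so
$$P(\mathcal T^c)\le p(\lambda n^6)^2(s/p)^2\to0.$$
On $\mathcal T$, the off-diagonal entries of $\Sigma_{\mathcal{MM}}$ are at most $n^{-3}$ in absolute value. If $\Sigma=I$, then $\mathcal T$ always holds. Section S2 uses $\log n=o(\log p)$ only through $P(\mathcal T)\to1$ and $L\to\infty$, which gives the last sentence of Theorem 3.1.

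### S2. Proof of Theorem 3.1

Choose $y\ge x$ with $\delta y^2J\{v(y)\}<1$. By right-continuity we may assume $\nu\{y\}=0$. Put $v=v(y)$. If $v=0$, both claims are trivial, so let $v>0$. Fix $J'>J(v)$ with
$$\Delta:=1-\delta y^2J'>0 .$$

Write $\beta=\beta^++\beta^-$, where $\beta^-$ holds the entries with $\sqrt s|\beta_j|\le y$. Let $\mathcal M^-$ be its support. Let $u_0=\Sigma^{1/2}\beta^+$, and let $w$ be the unit vector along the component of $\Sigma^{1/2}\beta^-$ orthogonal to $u_0$. Uniformly on $\mathcal T$,
$$\|w-\Sigma^{1/2}\beta^-/\sqrt v\|\to0,\qquad\|u_0\|^2\to\gamma^2-v.\tag{S1}$$

The first lemma shows that one Gaussian observation of $w$ is useless, with exponentially small exceptional probability.

**LEMMA S2.** *Let $a^2=nvJ'$ and $\zeta\sim N(aw,I_p)$. There is $c_0>0$ with the following property. For every fixed $\varepsilon>0$ and $K=o(n)$, uniformly over subspaces $\mathcal V$ of dimension at most $K$ that are randomized functions of $(\zeta,\beta^+)$,*
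$$P(\mathcal T,\ \|P_{\mathcal V}w\|^2>\varepsilon)\le\exp\{-c_0\varepsilon n+o(n)\}.$$

*Proof.* Put $\mu=\sqrt{nJ'}\beta^-$. By (S1) and the Cauchy–Schwarz inequality, the probability is at most $e^{o(n)}$ times the square root of the same probability under $\zeta\sim N(\Sigma^{1/2}\mu,I_p)$. We bound the latter.

Take a $1/2$-net of the unit sphere of $\mathcal V$ with at most $5^K$ points. On the event considered, for large $n$, some net point $q$ has
$$(\Sigma^{1/2}q)^{\rm T}\beta^-\ge t:=\sqrt{v\varepsilon}/3.$$
Let $D=\{j:|(\Sigma^{1/2}q)_j|>t/(2y\sqrt s)\}$, so that $|D|\le4\lambda y^2s/t^2$. Coordinates outside $D$ contribute at most $t/2$ to the inner product. Those inside contribute at most $y(\lambda|D\cap\mathcal M^-|/s)^{1/2}$. Hence
$$|D\cap\mathcal M^-|\ge k:=\lceil v\varepsilon s/(36\lambda y^2)\rceil.$$

At the cost of a factor $5^K2^s=e^{o(n)}$, fix the index of the net point and the labels of $k$ weak effects whose positions lie in $D$. Condition on the positions of all other effects.

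Let $\mu'$ be the part of $\mu$ carried by these $k$ effects. Let $P_0$ be the law in which $\Sigma^{1/2}\mu'$ is removed from the mean of $\zeta$. Under $P_0$, the set $D$ is independent of the $k$ positions. It therefore contains all of them with probability at most
$$\{|D|/(p-s)\}^k=e^{-kL+O(s)}.$$

On $\mathcal T$, for large $n$, we have $\sigma^2:=\|\Sigma^{1/2}\mu'\|^2\le2kL(1-\Delta/2)$. Given the positions, the log likelihood ratio against $P_0$ is $N(\sigma^2/2,\sigma^2)$ under the true mean. It exceeds $kL(1-\Delta/4)$ with probability at most $e^{-\Delta^2kL/64}$. Splitting on this event bounds the required probability by
$$e^{-\Delta kL/4+O(s)}+e^{-\Delta^2kL/64}.$$
Finally, $kL$ is at least a fixed multiple of $\varepsilon n$. ∎

**LEMMA S3.** *Let $P$ and $Q$ be laws of a sequence of observations with the same initial distribution. Let $\ell_k$ be the one-step likelihood ratios, and suppose $D_k=\log E_Q(\ell_k^2\mid\text{past})<\infty$. If an event $\mathcal E$ is determined by time $t$ and $\sum_{k\le t}D_k\le H$ on $\mathcal E$, then $P(\mathcal E)\le e^{H/2}Q(\mathcal E)^{1/2}$.*

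*Proof.* The product $\prod_{k\le t}\ell_k^2e^{-D_k}$ has $Q$-mean one. Apply the Cauchy–Schwarz inequality to $E_Q(1_{\mathcal E}\prod_{k\le t}\ell_k)$. ∎

Consider $N(\mu,I-d\,\Pi)$ against $N(\mu',I)$, where $\Pi$ is a projection of rank $l$ and $0\le d<1$. Direct integration gives
$$D_k\le\|\mu-\mu'\|^2-\tfrac l2\log(1-d^2).\tag{S2}$$

From now on, condition $\beta$ on $\mathcal T$. This at most doubles the bound of Lemma S2 for large $n$. Write $\mathbf X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries.

**Step 1: a slightly noisier model.** Fix $\kappa\in(0,1)$. With an independent $G\sim N(0,I_n)$, put
$$F=\sqrt\kappa\,Zw+\sqrt{1-\kappa}\,G,\qquad U=\sqrt{\gamma^2-v}\;Zu_0/\|u_0\|,$$
where $U=0$ if $v=\gamma^2$. Let $\tilde P$ be the law in which $Y$ is generated from $\tilde\theta=U+\sqrt vF$ instead of $\theta$.

By (S1), $\tilde\theta_i-\theta_i$ is, given $\beta$, centered Gaussian with variance at most $2v(1-\kappa)+o(1)$. Condition (C) then gives
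$$\mathrm{KL}(P\,\|\,\tilde P)=nE\{b(\tilde\theta_1)-b(\theta_1)-b'(\theta_1)(\tilde\theta_1-\theta_1)\}\le C_1\{1-\kappa+o(1)\}n,\tag{S3}$$
where $C_1$ does not depend on $\kappa$.

Give the procedure $\beta^+$ and $\mathcal O=(Y,Zu_0)$ for free. Under $\tilde P$, the pair $(F,\mathcal O)$ is independent of $\beta^-$ given $\beta^+$. The triples $(U_i,F_i,Y_i)$ are independent copies of $(U,W,Y)$ in the scalar model. Thus $m=E(F\mid\mathcal O,\beta)$ has $Em_i^2=vJ(v)$ by Lemma S1.

Given $(\beta,F,\mathcal O)$, the rows of $Z$ restricted to $u_0^\perp$ are independent with laws
$$N(\sqrt\kappa F_iw,\ I-\kappa ww^{\rm T}).\tag{S4}$$

**Step 2: the law of each answer.** Fix the advice string. Products with $\mathbf X$ can be computed from *left queries* $Z^{\rm T}r$ and *right queries* $Zq$. Append right queries along $\Sigma^{1/2}\widehat\beta$ and along the columns of $\Sigma^{1/2}$ indexed by $\widehat{\mathcal M}$.

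Let $\mathcal R$ be the span of the left queries made so far. Let $\mathcal V$ be the span of $u_0$ and the right queries made so far. By Gram–Schmidt, each new $r$ may be taken as a unit vector orthogonal to $\mathcal R$, and each new $q$ as a unit vector orthogonal to $\mathcal V$. The only new information is $P_{\mathcal V}^\perp Z^{\rm T}r$ or $P_{\mathcal R}^\perp Zq$, which we call the *answer*.

After each right query with answer $h$, insert the left query $r=h/\|h\|$. There are now at most $K=4T+2=o(n)$ queries. We have $P_{\mathcal R}^\perp ZP_{\mathcal V}w=0$ before every query that is not inserted. Before an inserted query, this vector equals $ch$, where $c=q^{\rm T}w$ belongs to the preceding right query.

Put $\rho=\|P_{\mathcal V}w\|^2$ and $w_\perp=P_{\mathcal V}^\perp w$. Each answer is a linear function of $Z$ chosen on the basis of earlier answers. Conditioning on the past is therefore ordinary Gaussian conditioning in (S4). Given $(\beta,F,\mathcal O)$ and the past, $P_{\mathcal R}^\perp ZP_{\mathcal V}^\perp$ has mean $\psi w_\perp^{\rm T}$. In an orthonormal basis of $\mathcal R^\perp$, its rows are independent with covariance $\Gamma$. Here
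$$\psi=\frac{P_{\mathcal R}^\perp(\sqrt\kappa F-\kappa ZP_{\mathcal V}w)}{1-\kappa\rho},\qquad\Gamma=P_{\mathcal V}^\perp-\frac{\kappa\,w_\perp w_\perp^{\rm T}}{1-\kappa\rho}.$$
The answers consequently have the following laws:
$$\text{left: }\ N(\alpha w_\perp,\Gamma),\qquad\alpha=\frac{\sqrt\kappa\,r^{\rm T}F-\kappa c\|h\|\,1\{\text{inserted}\}}{1-\kappa\rho};\tag{S5}$$
$$\text{right: }\ N\Big(\frac{\alpha}{\sqrt n}P_{\mathcal R}^\perp F,\ \Big(1-\frac{\kappa c^2}{1-\kappa\rho}\Big)P_{\mathcal R}^\perp\Big),\qquad\alpha=\frac{\sqrt{\kappa n}\,c}{1-\kappa\rho}.\tag{S6}$$

**Step 3: alarms.** Choose $\xi\in(0,1)$, and then any sufficiently small $\varepsilon\le\min(c_0/8,\ \xi^2/144)$, so that
$$\frac{\sqrt{vJ(v)}+2\xi+2\sqrt\varepsilon}{1-\varepsilon}\le\sqrt{vJ'}.$$
These choices do not involve $\kappa$. Let
$$\mathcal G=\big\{\|F\|^2\le2n,\ \ \|m\|\le\sqrt n\,(\sqrt{vJ(v)}+\xi)\big\}.$$
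Jensen's inequality gives $Ee^{m_i^2/4}\le Ee^{F_i^2/4}<\infty$. By Chernoff's bound, $\tilde P(\mathcal G^c)$ decays exponentially in $n$, at a rate free of $\kappa$.

After a query is chosen, and before it is answered, we raise

- a *right alarm* if it is a right query that would make $\|P_{\mathcal V}w\|^2>\varepsilon$;
- a *left alarm* if it is a left query that would make $\|P_{\mathcal R}(F-m)\|>\xi\sqrt n$, or an inserted query with $\|h\|^2>4n$.

On $\mathcal G$, the queries answered before the first alarm satisfy $\sum c^2\le\varepsilon$ and $\sum(r^{\rm T}F)^2\le(\|m\|+\xi\sqrt n)^2$. By (S5), (S6) and the triangle inequality,
$$\sum_{\rm left}\alpha^2\le nvJ'=a^2,\qquad\sum_{\rm right}\alpha^2\le4\varepsilon n.\tag{S7}$$

Round these $\alpha$'s toward zero and pad with zeros. The result is a point of $\mathbb Z^K$ with squared norm at most $C_2n$. For every $u>0$, the number of such points is at most $e^{uC_2n}(\sum_{k\in\mathbb Z}e^{-uk^2})^K$. Since $K=o(n)$, there are $e^{o(n)}$ of them.

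Fix one such point $\hat\alpha$ and a time $t\le K$. Let $\mathcal E_1$ be the event that $\mathcal G$ holds, the first alarm occurs at query $t$ and is a right alarm, and the earlier rounded $\alpha$'s agree with $\hat\alpha$. Define $\mathcal E_2$ in the same way with a left alarm. Both events are determined before answer $t$ is given.

**Step 4: two simulated experiments.** Define $Q_1$ and $Q_2$ by keeping the procedure and the law of $(\beta,F,\mathcal O)$, and changing only the answers.

- Under both laws, a left query at time $k$ receives $N(\hat\alpha_kw_\perp,P_{\mathcal V}^\perp)$. We replace $\hat\alpha_k$ by 0 if the running sum of squares over left queries would exceed $a^2$. By (S7), this does not happen before time $t$ on $\mathcal E_1\cup\mathcal E_2$.
- A right query at time $k$ receives $N(\hat\alpha_kP_{\mathcal R}^\perp F/\sqrt n,\ P_{\mathcal R}^\perp)$ under $Q_1$, and $N(0,P_{\mathcal R}^\perp)$ under $Q_2$.

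Apply (S2) on these events. A left query has $l=1$ and $d\le\kappa$, so it costs at most $1-\frac12\log(1-\kappa^2)$. All left queries together cost $o(n)$.

A right query has $l\le n$ and $d\le2c^2\le1/2$, so its variance term is at most $4nc^4$. These terms sum to at most $4\varepsilon^2n$. Its mean term is at most 2 against $Q_1$, and at most $2\alpha^2$ against $Q_2$. Lemma S3 and (S7) yield
$$\tilde P(\mathcal E_1)^2\le e^{4\varepsilon^2n+o(n)}Q_1(\mathcal E_1),\qquad\tilde P(\mathcal E_2)^2\le e^{9\varepsilon n+o(n)}Q_2(\mathcal E_2).\tag{S8}$$

*Under $Q_1$, the interaction can be simulated from $(\zeta,\beta^+)$.* First draw $(F,\mathcal O)$. Given its endpoint, a Brownian motion with drift $w$ on $[0,a^2]$ is a bridge whose law does not involve $w$. Such a motion can therefore be generated from the endpoint $a\zeta$. Its successive increments of lengths $\hat\alpha_k^2$, divided by $\hat\alpha_k$ and projected by $P_{\mathcal V}^\perp$, supply the left answers. Independent noise is used when $\hat\alpha_k=0$. The right answers do not involve $w$. Lemma S2 gives
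$$Q_1(\mathcal E_1)\le e^{-c_0\varepsilon n+o(n)}.$$

*Under $Q_2$, the interaction is independent of $F$ given $(\beta,\mathcal O)$.* Conditionally, the $F_i$ are independent with densities proportional to
$$f\mapsto\exp\{-f^2/2+Y_i\sqrt vf-b(U_i+\sqrt vf)\}.$$
Facts (F1) and (F2), together with $P(\chi_n^2>4n)\le e^{-n/2}$, give
$$Q_2(\mathcal E_2)\le5^Ke^{-\xi^2n/8}+e^{-n/2}.$$

By (S8) and the choice of $\varepsilon$,
$$\tilde P(\mathcal E_1)\le e^{-c_0\varepsilon n/4+o(n)},\qquad\tilde P(\mathcal E_2)\le e^{-\xi^2n/32+o(n)}.$$

**Step 5: conclusion.** Let $\mathcal E$ be the event that some advice string leads to a final $\mathcal V$ with $\|P_{\mathcal V}w\|^2>\varepsilon$. Sum the last bounds over $t$, $\hat\alpha$ and the $2^T$ strings, and add $\tilde P(\mathcal G^c)$. This gives $\tilde P(\mathcal E)\le e^{-c_1n}$ for large $n$, where $c_1>0$ does not depend on $\kappa$.

The data processing inequality and (S3) give
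$$\limsup_nP(\mathcal E)\le\limsup_n\frac{\mathrm{KL}(P\|\tilde P)+\log2}{c_1n}\le\frac{C_1(1-\kappa)}{c_1}.$$
Let $\kappa\uparrow1$. Since $\varepsilon$ can be arbitrarily small, $\|P_{\mathcal V}w\|\to_p0$ in the original model.

Let $D=\widehat{\mathcal M}\cap\mathcal M^-$, and let $\beta_D$ be $\beta$ with the entries outside $D$ set to zero. The vector $\Sigma^{1/2}\beta_D$ is bounded and lies in $\mathcal V$. Its inner product with $w$ is $\|\beta_D\|^2/\sqrt v+o(1)$. Hence $\|\beta_D\|\to_p0$, and $|D|=o_p(s)$ because $\nu$ has no mass at 0.

Finally, $\mathcal V$ contains $u_0$ and $\Sigma^{1/2}\widehat\beta$, so
$$\|\Sigma^{1/2}(\widehat\beta-\beta)\|^2\ge\|P_{\mathcal V}^\perp\Sigma^{1/2}\beta^-\|^2=v-o_p(1).$$
Since $y\ge x$, both claims follow. ∎

### S3. Proofs of Theorem 3.2 and Corollary 3.1

Fix $\beta$ for which $\mathcal T$ holds. All bounds below are uniform over such $\beta$. Since $n\|\Sigma_{\mathcal{MM}}-I\|_F^2\to0$, the law of $(\mathbf X_{\mathcal M},Y)$ is within $o(1)$ in total variation of its law when $\Sigma_{\mathcal{MM}}=I$. We use the latter law for all statements about $(\mathbf X_{\mathcal M},Y)$ alone.

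For $S\subset\mathcal M$, put $U_S=\mathbf X_S\beta_S$ and $v_S=\|\beta_{\mathcal M\setminus S}\|^2$.

**LEMMA S4.** *We have $\max_{S\subset\mathcal M}\|\widehat\beta_S-\beta_S\|\to_p0$. For every $\xi>0$ and all sufficiently large fixed $\omega$, with probability tending to one,*
$$r_S^{\rm T}e/\|r_S\|\ge(1-\xi)\sqrt{nJ(v_S)}\quad\text{for all }S\subset\mathcal M.$$

*Proof.* Since $s=o(n)$, we have $\|\mathbf X_{\mathcal M}^{\rm T}\mathbf X_{\mathcal M}/n-I\|\to_p0$. By Stein's identity, the coordinates of $d=Y-\bar\mu\mathbf 1-c_b\theta$ are uncorrelated with the active covariates. Thus $E\|\mathbf X_{\mathcal M}^{\rm T}d\|^2=O(ns)$, and $\|P_{\mathcal M}d\|=o_p(\sqrt n)$. It follows that
$$\widehat U_S-U_S=P_S\mathbf X_{\mathcal M\setminus S}\beta_{\mathcal M\setminus S}+P_Sd/c_b$$
has norm $o_p(\sqrt n)$ uniformly in $S$. This proves the first claim and shows that $\max_S|\hat v_S-v_S|\to_p0$.

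Let $f_S=[\phi_{v_S}(Y,U_S)]_\omega$. The clipped score is bounded and uniformly continuous on compact sets, and $\|Y\|^2+\max_S\|U_S\|^2=O_p(n)$. Therefore
$$\max_S\|r_S-P_S^\perp f_S\|=o_p(\sqrt n).$$

Put $\iota^2=E(|e_1|-\omega)_+^2$, which tends to 0 as $\omega\to\infty$. By Lemma S1 and Jensen's inequality, clipping changes each of $e_1$ and $\phi_v(Y,U)$ by at most $\iota$ in $L^2$. In the scalar model, $E(\phi_ve)=E\phi_v^2=J(v)$ and $E(\phi_v\mid U)=0$.

Apply Hoeffding's inequality with a union bound over the $2^s=e^{o(n)}$ sets $S$. Uniformly in $S$, and up to errors $O(\iota)+o_p(1)$,
$$\|f_S\|^2/n=J(v_S),\qquad f_S^{\rm T}[e]_\omega/n=J(v_S),\qquad\|E(f_S\mid\mathbf X_S)\|/\sqrt n=0.$$
Fact (F2), applied given $\mathbf X_S$, and the same union bound give
$$\max_S\|P_S\{f_S-E(f_S\mid\mathbf X_S)\}\|=o_p(\sqrt n).$$
Also $\|e-[e]_\omega\|/\sqrt n\to_p\iota$. Hence both $\|r_S\|^2/n$ and $r_S^{\rm T}e/n$ equal $J(v_S)+O(\iota)+o_p(1)$. The claim follows because $J\ge J(\gamma^2)>0$. ∎

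**LEMMA S5.** *For each $j\in\mathcal M$, let $r^{(j)}$ be a vector of norm at most one that is a function of $(Y,\mathbf X_{\mathcal M\setminus j})$. Then*
$$\max_{j\in\mathcal M}\big|x_j^{\rm T}r^{(j)}-\beta_j\,e^{\rm T}r^{(j)}\big|=o_p(\sqrt L).$$

*Proof.* Given $(Y,\mathbf X_{\mathcal M\setminus j})$, the coordinates of $x_j$ are independent and satisfy (F1). By integration by parts, the conditional mean of $x_j$ is $\beta_je^{(j)}$, where $e^{(j)}=E(e\mid Y,\mathbf X_{\mathcal M\setminus j})$. So, with probability at least $1-2s/n^2$,
$$|(x_j-\beta_je^{(j)})^{\rm T}r^{(j)}|\le2\sqrt{\log n}\quad\text{for all }j\in\mathcal M.$$

By Jensen's inequality and (C),
$$E(e_i-e_i^{(j)})^4\le16\,E\{b'(\theta_i)-b'(\theta_i-\beta_jx_{ij})\}^4=O(s^{-2}).$$
Hence $\sum_jE(\|e-e^{(j)}\|^2/n)^2=O(1/s)$, and $\max_j\|e-e^{(j)}\|=o_p(\sqrt n)$. Now use $|\beta_j|\sqrt n=O(\sqrt L)$ and $\log n=o(L)$. ∎

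*Proof of Theorem 3.2.* Call SSC with its candidates restricted to $\mathcal M$ the *oracle run*, and let $S^*$ be its final set. It makes at most $s+1$ passes, so it never reaches the step limit for large $n$.

*The oracle run finds every effect of size at least $x$.* Let $S_j$ be the final set when the candidates are $\mathcal M\setminus\{j\}$. Its residual is a function of $(Y,\mathbf X_{\mathcal M\setminus j})$, and $S_j=S^*$ whenever $j\notin S^*$. Lemmas S4 and S5 therefore give, simultaneously for all $j\in\mathcal M\setminus S^*$,
$$t_n\ge|z_j(S^*)|\ge(1-\xi)|\beta_j|\sqrt{nJ(v_{S^*})}-o_p(\sqrt L).\tag{S9}$$

Let $v_n(y)=s^{-1}\sum B_j^2\,1\{|B_j|\le y\}$. If $y_n\to y$, then $\limsup v_n(y_n)\le v(y)$. By compactness and Lemma S1,
$$\liminf_n\ \inf_{x\le y\le\bar B}y^2J\{v_n(y)\}\ge1/\delta^*(x).$$
Suppose the largest omitted effect has size $y=\sqrt s|\beta_j|\ge x$. Then $v_{S^*}\le v_n(y)$. Dividing (S9) by $\sqrt{2L}$ gives
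$$\sqrt\eta\ge(1-\xi)\sqrt{\delta/\delta^*(x)}-o_p(1).$$
For small $\xi$, this has probability tending to zero.

*The full run equals the oracle run.* For $j\notin\mathcal M$, write
$$x_j=\mathbf X_{\mathcal M}\Sigma_{\mathcal{MM}}^{-1}\Sigma_{\mathcal Mj}+g_j,$$
where $g_j$ is independent of $(\mathbf X_{\mathcal M},Y)$. Call $i\in\mathcal M$ the *parent* of $j$ if $|\Sigma_{ij}|>n^{-3}$. On $\mathcal T$, there is at most one. Uniformly over $j$ and the sets $S$ of the oracle run,
$$z_j(S)=\Sigma_{ij}z_i(S)+N_{j,S}+O_p(n^{-3/2}).$$
The first term is absent when $j$ has no parent. Given $(\mathbf X_{\mathcal M},Y)$, each $N_{j,S}$ is centered normal with variance at most 1.

We have $t_n^2\ge2\log(np)$ and $t_n=O(\sqrt n)$. The probability that some $j$ without a parent ever has $|z_j(S)|\ge t_n$ is therefore $O(s/n)+o(1)$.

At most $\lambda sn^6$ covariates have a parent. For these, $\max|N_{j,S}|=O_p(\sqrt{\log n})=o_p(t_n)$. With probability tending to one, all of them satisfy
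$$|z_j(S)|\le\bar\rho|z_i(S)|+o_p(t_n)<\max\{|z_i(S)|,t_n\}.$$
Since $z_i(S)=0$ for $i\in S$, such a covariate is either below the threshold or beaten by an active candidate. By induction on the steps, the two runs coincide. ∎

For Example 1, apply Lemmas S4 and S5 with $S=\emptyset$. Every active $|z_j(\emptyset)|$ then exceeds $t_n$, and no inactive one does, because there are no parents.

*Proof of Corollary 3.1.* By a diagonal argument, Lemma S4 holds with $\xi\to0$ when $\omega\to\infty$ slowly enough. The sets $\{\delta^*<\delta\}$ and $\{\delta^*>\delta\}$ are open intervals whose $\nu$-masses sum to one. Theorem 3.2 applies to every $x$ in the first, and Theorem 3.1 to every $x$ in the second. Weak convergence in (B) gives the limiting true positive rate and its optimality.

By Lemma S4, the squared error of SSC is $v_{\widehat{\mathcal M}}+o_p(1)$, which is at most the stated integral plus $o_p(1)$. Theorem 3.1 gives the matching lower bound for every procedure with budget $o(n)$. ∎

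### S4. Proofs for Section 4

*Proof of Proposition 4.1.* A candidate $\beta'$ with $k$ wrong positions has $\|\beta-\beta'\|^2=2k\gamma^2/s$. It fits at least as well as $\beta$ with probability at most
$$Ee^{-\|\mathbf X(\beta-\beta')\|^2/8}=\{1+k\gamma^2/(2s)\}^{-n/2}\le(1+\gamma^2/2)^{-kn/(2s)}.$$
There are at most $(sp)^k=e^{kL(1+o(1))}$ such candidates. The sum over $k\ge1$ tends to zero. ∎

*Proof of Proposition 4.2.* Put $r=Y-\bar Y\mathbf 1$. The first step of Zheng et al. ranks the covariates by the maximum over $t$ of the concave function
$$t\,x_j^{\rm T}r-\bar Y\sum_i(e^{tx_{ij}}-1-tx_{ij}).$$
Given $Y$, the inactive scores $x_j^{\rm T}r/\|r\|$ are independent standard normal variables. Their largest absolute value is $\{1+o_p(1)\}\sqrt{2L}$. By Lemma S5, the active scores have absolute value $\{1+o_p(1)\}(2L\delta\gamma^2c_b^2/\operatorname{var}Y)^{1/2}$, uniformly over $\mathcal M$.

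For $|t|=O(\sqrt{L/n})$, we have $\max_{i,j}|tx_{ij}|=O_p(L/\sqrt n)=o_p(1)$. Also $\max_j|\|x_j\|^2/n-1|\to_p0$. By concavity, the maximum over $t$ is $\{1+o_p(1)\}(x_j^{\rm T}r)^2/(2n\bar Y)$, uniformly in $j$. The first recruit is therefore inactive when $\delta\gamma^2c_b^2<\operatorname{var}Y$. Substituting
$$c_b=e^{\gamma^2/2},\qquad\operatorname{var}Y=e^{\gamma^2/2}+e^{\gamma^2}(e^{\gamma^2}-1)$$
gives the first claim.

For the second, let $W=\theta/\gamma$. As $\gamma\to\infty$, the difference $1\{Y>0\}-1\{W>0\}$ tends to zero in probability. By the Cauchy–Schwarz inequality,
$$\frac1{\delta^*(\gamma)}=\operatorname{var}\{E(W\mid Y)\}\ge\frac{\operatorname{cov}(W,1\{Y>0\})^2}{\operatorname{var}(1\{Y>0\})}\to\frac2\pi.\qquad∎$$
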